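# The Number of Integer Variables Needed for Non-Negative Least Squares with Implicit Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the non-negative least-squares (NNLS) problem with implicit points, a target is projected onto the cone generated by the solutions of a mixed-integer program. If the program has $n$ binary variables, Carathéodory's theorem gives a formulation of this problem with $n^2$ binary variables. In this paper, we ask how many are necessary. First, we show that $n\lceil\log_2(n+1)\rceil$ suffice whenever linear optimization over the points takes polynomial time. Second, we give binary programs with $O(n)$ constraints for which every polynomial-size formulation of the truncated cone, or of the convex hull, needs $\Omega(n\log n/(\log\log n)^2)$ binary variables. The bound remains superlinear for general integer variables. It is unconditional, and raising it to $\omega(n\log n)$ would separate NP from P/poly. Finally, we show that the quadratic count is optimal for general programs. No polynomial-time reformulation uses $O(n^{2-\epsilon})$ binary variables unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, and none uses $o(n^2)$ unless unsatisfiability has nondeterministic circuits of subexponential size.

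**Keywords:** Non-Negative Least-Squares, Mixed-Integer Formulations, Carathéodory's Theorem, Extension Complexity.

## 1. Introduction

Fattahi, Dasu, and Ahmadi study the weighted projection of a target onto the cone generated by a set $\mathcal Y$ that is known only through constraints. In their application, $\mathcal Y\subseteq\{0,1\}^n$ contains the feasible configurations of a car, and the cone contains the feasible demand vectors. In their Appendix B, they observe that the problem can be written as one mixed-integer program by taking $n$ copies of the constraints. They set this model aside because it has $O(n^2)$ binary variables, and they develop a Frank-Wolfe method instead.

We ask whether this growth belongs to the model or to the problem. The set $\mathcal Y$ needs at most $n$ binary variables. Can its cone, which is convex, need more? If so, how many? We give three results.

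1. If linear optimization over $\mathcal Y$ is polynomial, then $O(n\log n)$ binary variables suffice (Theorem 1).
2. For some binary programs, nearly $n\log n$ integer variables are necessary, even if they are unbounded and the formulation is tailored to $\mathcal Y$ (Theorem 2).
3. For efficient procedures that accept every description of $\mathcal Y$, the answer is $\Theta(n^2)$ binary variables, under a complexity assumption (Theorem 3).

The closest earlier lower bounds are those of Hildebrand et al. (2017), Cevallos et al. (2018), and Schade et al. (2024). The last paper shows that some stable set problems on $n$ nodes need $\Omega(n/\log^2 n)$ integer variables. In that literature, only the *convex hull* of the formulated set is prescribed, so $n$ variables always suffice for a binary program. This is adequate for linear objectives. For a least-squares objective, every point of the convex set can be the optimum, so the formulated set itself is prescribed, as in Jeroslow and Lowe (1984). To our knowledge, Theorem 2 is the first to show that convexifying a 0/1 set can require superlinearly many integer variables.

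We also note two related lines of work. Vielma and Nemhauser (2011) select among listed polyhedra with logarithmically many binary variables. Their formulations grow with the list, whereas Theorem 1 selects among exponentially many simplicial cones in polynomial size. Drucker (2013) and Drucker et al. (2016) show that witnesses for many independent instances cannot be found from very few guessed bits; see also Włodarczyk (2024). Their bounds are governed by the number of instances, which is about $n$ in our reduction. We reach $n^2$ by applying a hypothetical reformulation to its own output, in the manner of Paturi and Pudlák (2010).

Section 2 gives the definitions. Section 3 presents the smaller formulation. Sections 4 and 5 prove the two lower bounds, and section 6 lists what remains open.

## 2. Problem Description

A *description* of a nonempty set $\mathcal Y\subseteq\{0,1\}^n$ is a system of rational linear inequalities, in $n$ binary variables $y$ and possibly some continuous variables, whose solutions project onto $\mathcal Y$. If there are no continuous variables, we call it a *binary program*. We write $\mathcal{CC}(\mathcal Y)$ and $\mathcal{CH}(\mathcal Y)$ for the conic and convex hulls. Logarithms have base 2. Given a rational target $\hat z$ and a positive diagonal rational matrix $W$, the problem is

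$$\text{(P1):}\qquad \min\ \|W(z-\hat z)\|_2^2\quad\text{s.t.}\quad z\in\mathcal{CC}(\mathcal Y).$$

Its unique solution $z^*$ scales with $\hat z$ and satisfies $\|Wz^*\|_2\le\|W\hat z\|_2$. Hence, after scaling $\hat z$, we may replace the feasible region by the truncated cone¹

$$\mathcal K(\mathcal Y):=\mathcal{CC}(\mathcal Y)\cap[0,1]^n .$$

A *formulation* of a set $S$ with $k$ binary and $k'$ general integer variables is a polyhedron $Q$ such that

$$S=\{z:\ (z,x,v,w)\in Q\ \text{ for some real } x,\ v\in\{0,1\}^k,\ w\in\mathbb Z^{k'}\}.$$

Its *size* is its number of inequalities. For a polytope $S$, the least size with $k=k'=0$ is the extension complexity $\operatorname{xc}(S)$.

By Carathéodory's theorem, $\mathcal K(\mathcal Y)$ is the set of $z$ satisfying

$$z=\sum_{i=1}^n\xi_iy^i,\qquad 0\le\xi_i\le1,\qquad z\le\mathbf 1\tag{1}$$

for some $y^1,\dots,y^n\in\mathcal Y$. Since $y^i_j$ is binary, the product $x=\xi_iy^i_j$ is enforced by $0\le x\le\xi_i$ and $\xi_i+y^i_j-1\le x\le y^i_j$. This is the formulation with $n^2$ binary variables.

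We use the standard linear encoding of Boolean circuits (see, for example, Yannakakis 1991). Each gate receives a continuous variable $x$. A NOT gate is written as $x=1-x'$, and an AND gate as $x\ge0$, $x\le x'$, $x\le x''$, $x\ge x'+x''-1$. If the inputs are binary, every gate variable is forced to its correct value.

## 3. A Formulation with $O(n\log n)$ Binary Variables

**Theorem 1.** *Consider a class of descriptions over which linear functions can be maximized in polynomial time. For every member of the class, one can construct in polynomial time a formulation of $\mathcal K(\mathcal Y)$ with $n\lceil\log(n+1)\rceil$ binary variables and no other integer variables.*

The idea is to choose the points in (1) by a fixed rule, so that they can be recovered from their sum. Only the sum then needs binary variables. Appending a coordinate equal to 1 gives the corresponding result for $\mathcal{CH}(\mathcal Y)$.

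### 3.1. The Decomposition Rule

Algorithm 1 is the constructive proof of Carathéodory's theorem (Grötschel et al. 1988) with a lexicographic selection rule. It locates its input in a pulling triangulation (De Loera et al. 2010).

> **Algorithm 1** Decomposing a point $z\in\mathcal{CC}(\mathcal Y)$
>
> 1. Set $z^1:=z$ and $i:=1$.
> 2. Let $F_i$ be the smallest face of $\mathcal{CC}(\mathcal Y)$ containing $z^i$. If $z^i=0$, return $y^1,\dots,y^{i-1}$.
> 3. Let $y^i$ be the lexicographically largest point of $\mathcal Y\cap F_i$.
> 4. Let $t_i:=\max\{t: z^i-ty^i\in\mathcal{CC}(\mathcal Y)\}$ and $z^{i+1}:=z^i-t_iy^i$.
> 5. Increase $i$ by one and go to Line 2.

For example, let $\mathcal Y=\{1\}\times\{0,1\}^2$ and $z=(1,0.7,0.2)$. The algorithm returns $(1,1,1)$, $(1,1,0)$, $(1,0,0)$. Their sum is $(3,2,1)$, and on this input the algorithm returns the same three points.

**Lemma 1.** *Algorithm 1 returns linearly independent points $y^1,\dots,y^p$, and $z=\sum_it_iy^i$ with all $t_i>0$. On the input $b=\sum_iy^i$, it returns the same points.*

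**Proof.** If $z^i\ne0$, then $y^i\neq0$ because $F_i$ is generated by $\mathcal Y\cap F_i$. The step $t_i$ is finite because the cone lies in $\mathbb R^n_+$. It is positive because $z^i$ is in the relative interior of $F_i$.

A face contains a positive combination of points of the cone if and only if it contains each of them. Hence $F_{i+1}\subseteq F_i$. Moreover, $y^i\notin F_{i+1}$, since otherwise $t_i$ could be increased. A face is the intersection of the cone with its own span, so $y^i\notin\operatorname{span}F_{i+1}$. This proves termination and independence.

Let $b^i:=\sum_{l\ge i}y^l$. The points $b^i$ and $z^i$ are positive combinations of the same vectors, so both have the smallest face $F_i$. At the iterate $b^i$, the algorithm therefore selects $y^i$, and its step is at least 1. A longer step would give $b^{i+1}-\tau y^i\in\mathcal{CC}(\mathcal Y)$ for some $\tau>0$, and hence $y^i\in F_{i+1}$, a contradiction. Thus the next iterate is $b^{i+1}$. □

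### 3.2. Building the Formulation

**Lemma 2.** *Under the assumption of Theorem 1, one can test in polynomial time whether an integer vector $b$ is in $\mathcal{CC}(\mathcal Y)$ and, if so, run Algorithm 1 on it.*

**Proof.** The dual cone $D:=\{c:c^Ty\ge0\ \ \forall y\in\mathcal Y\}$ has a polynomial separation algorithm. By the equivalence of separation and optimization (Grötschel et al. 1988, Theorem 6.4.9 and section 6.5), we can optimize in polynomial time over $D$ intersected with explicit rational constraints. We can also find a relative interior point of such an intersection.

Membership holds exactly when $c^Tb\ge0$ on $D\cap[-1,1]^n$. A relative interior point $c$ of $\{c\in D\cap[-1,1]^n:c^Tz^i=0\}$ exposes $F_i$. After scaling $c$ to be integral, we obtain $y^i$ by maximizing $\sum_j2^{n-j}y_j-2^nc^Ty$ over $\mathcal Y$. Next, $t_i=\min\{c^Tz^i:c\in D,\ c^Ty^i=1\}$.

Finally, the $t_i$ are the unique solution of $\sum_it_iy^i=b$. By Cramer's rule, they and all iterates have polynomial encoding length. □

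**Completing the Proof of Theorem 1.** Introduce binary variables for the digits of a vector $b\in\mathbb Z_+^n$, with $\lceil\log(n+1)\rceil$ digits per entry. By Lemma 2, we can construct a polynomial-size circuit that maps $b$ to the output of Algorithm 1, padded with zero vectors to length $n$. If $b\notin\mathcal{CC}(\mathcal Y)$, the circuit outputs only zero vectors. Encode this circuit by linear inequalities and substitute its outputs in (1).

The outputs always lie in $\mathcal Y\cup\{0\}$, so every feasible $z$ is in $\mathcal K(\mathcal Y)$. Conversely, let $z\in\mathcal K(\mathcal Y)$, and let $z=\sum_it_iy^i$ be its decomposition. Each $t_i\le1$, because $y^i$ is a nonzero binary vector and $z\le\mathbf 1$. Choose $b=\sum_iy^i\in\{0,\dots,n\}^n$. By Lemma 1, the circuit reproduces the $y^i$, and $\xi_i=t_i$ is feasible. □

The proof also works when linear optimization is performed by polynomial-size circuits. This gives the following consequence.

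**Corollary 1.** *If $\mathrm{NP}\subseteq\mathrm{P/poly}$, then for every description, $\mathcal K(\mathcal Y)$ has a formulation with $n\lceil\log(n+1)\rceil$ binary variables whose size is polynomial in the length of the description.*

## 4. An Unconditional Lower Bound

By Corollary 1, a lower bound of $\omega(n\log n)$ for polynomial-size formulations would separate NP from P/poly. The following theorem comes within a factor $O((\log\log n)^2)$ of $n\log n$.

**Theorem 2.** *There is a constant $c>0$ such that, for infinitely many $n$, some binary program with $n$ variables and $O(n)$ constraints has a solution set $\mathcal Y$ with the following property. Let $\mathcal{CH}(\mathcal Y)\subseteq S\subseteq\mathcal{CC}(\mathcal Y)$. Every formulation of $S$ of size at most $n^{\log n}$, with $k$ binary and $k'$ general integer variables, satisfies*

$$k+k'\log\log n\ \ge\ c\,\frac{n\log n}{(\log\log n)^2}.$$

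The formulation may have arbitrary real coefficients and any number of equations and continuous variables. We use two published results.

**Fact 1** (Schade et al. 2024, Theorem 1.2, extending Göös et al. 2018). *There are $\varepsilon_0,c_0>0$ and, for infinitely many $d$, a graph on $d$ nodes whose stable set polytope $P_0$ satisfies $\operatorname{xc}(P')\ge2^{c_0d/\log d}$ for every polytope $P'$ with $P_0\subseteq P'\subseteq(1+\varepsilon_0/d)P_0$.*

**Fact 2** (Reis and Rothvoss 2023, Theorem 3). *There is a constant $C_0\ge1$ with the following property. Let $\mathcal L\subseteq\mathbb R^\rho$ be a full-rank lattice, $K$ a convex body, and $\mu:=\min\{t:\mathcal L+tK=\mathbb R^\rho\}$. There is an orthogonal projection $\Pi$ of some rank $j\ge1$ such that $\Pi\mathcal L$ is a lattice and*

$$\mu^j\operatorname{vol}_j(\Pi K)\le\big(C_0\log^3(2\rho)\big)^j\det(\Pi\mathcal L).$$

The proof has three steps. We repeat a small hard polytope at $L$ scales of the same coordinates. We then show that, in a product of $r$ such polytopes, each of the $rL$ copies needs its own integer variables. Finally, we obtain the product from a binary program with only a constant number of variables per coordinate.

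### 4.1. Repeating a Polytope at Many Scales

Let $\mathcal A\subseteq\{0,1\}^d$ be the set of stable sets of a graph, and let $P_0:=\mathcal{CH}(\mathcal A)$. Note that $P_0$ is down-closed in $\mathbb R^d_+$ and that $\mathbf 1\in dP_0$. Suppose that $0<\varepsilon\le1$ and

$$\operatorname{xc}(P')\ge H\quad\text{for every polytope $P'$ with } P_0\subseteq P'\subseteq(1+\varepsilon)P_0.\tag{2}$$

Fix $L\ge1$ and let $B:=\lceil2/\varepsilon\rceil+2$. For a word $a=(a_1,\dots,a_L)\in\mathcal A^L$, define

$$u_j(a):=\sum_{l\le j}B^{L-l}a_l,\qquad u(a):=u_L(a),\qquad h_j(a):=\|u(a)\|_2^2-\|u(a)-u_j(a)\|_2^2 .$$

Let $\gamma(a):=(u(a),h_1(a),\dots,h_L(a))$. This vector has $d+L$ integer entries between $0$ and $dB^{2L}$. Let $P$ be the convex hull of all $\gamma(a)$.

For a prefix $\sigma\in\mathcal A^j$, let $P_\sigma$ be the convex hull of the $\gamma(a)$ with $a$ extending $\sigma$. Let $u_\sigma$ be the common value of $u_j(a)$ on these words.

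**Lemma 3.** *Let $\sigma\in\mathcal A^j$.*

*(a) $P_\sigma$ is a face of $P$.*

*(b) If $j<L$, the map $\varphi_\sigma(u,h):=(u-u_\sigma)/B^{L-j-1}$ satisfies $\varphi_\sigma(P_\sigma)\subseteq(1+\varepsilon/2)P_0$. Moreover, $\varphi_\sigma(\gamma(a))\ge a_{j+1}$ whenever $a$ extends $\sigma$.*

**Proof.** (a) The case $j=0$ is trivial. For $j\ge1$, consider the affine function $h_j-2u_\sigma^Tu+\|u_\sigma\|_2^2$. Its value at $\gamma(a)$ is

$$\|u(a)-u_\sigma\|_2^2-\|u(a)-u_j(a)\|_2^2 .$$

Since $B\ge4$, every entry of $u(a)-u_j(a)$ lies in $[0,B^{L-j}/2)$. Hence $u_j(a)$ is the unique point of $B^{L-j}\mathbb Z^d$ nearest to $u(a)$. The value is therefore non-negative. It vanishes exactly when $u_j(a)=u_\sigma$, that is, when $a$ extends $\sigma$.

(b) For $a$ extending $\sigma$, we have $\varphi_\sigma(\gamma(a))=a_{j+1}+a_{j+2}/B+\cdots$. The coefficients sum to at most $B/(B-1)\le1+\varepsilon/2$. □

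### 4.2. Adding Up the Costs of the Copies

We first deal with general integer variables. A *piece* is a polyhedron $R$ on which the variables $w\in\mathbb R^{k'}$ are bounded and for which $R^I:=\{p\in R:w(p)\in\mathbb Z^{k'}\}$ is nonempty. Its *rank* is the affine dimension of $w(R^I)$. Set

$$\eta:=\frac{\varepsilon}{8d},\qquad\Lambda:=\frac{2C_0}{\eta}\log^3(2k'+2).$$

The *weight* of $R$ is $\Lambda^{\operatorname{rank}R}$. We call $R$ *dense* if for every $p\in R$ there is $p'\in R$ with $(1-\eta)p+\eta p'\in R^I$.

The next lemma is a weighted form of the decomposition of Cevallos et al. (2018). It uses Fact 2 in place of the flatness theorem, and it counts lattice points as in Dadush (2012).

**Lemma 4.** *Every piece $R$ can be replaced by finitely many dense pieces, each the intersection of $R$ with an affine subspace, that together contain $R^I$ and have total weight at most that of $R$.*

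**Proof.** We use induction on the rank $\rho$. First restrict $w$ to the affine hull of $w(R^I)$. If $\rho=0$, then $R=R^I$ and $R$ is dense. Otherwise, move the origin to an integer point of this affine hull. Its integer points form a lattice $\mathcal L$ of rank $\rho$, and $K:=w(R)$ is a convex body in it. Let $\mu$ be as in Fact 2.

If $\mu\le\eta$, every translate of $\eta K$ within the hull contains a lattice point. Applying this to $(1-\eta)w(p)+\eta K$ shows that $R$ is dense.

If $\mu>\eta$, take $\Pi$ and $j$ from Fact 2. The translates of $\mu\Pi K$ by $\Pi\mathcal L$ cover the image of $\Pi$, so $\mu\Pi K$ contains a measurable fundamental domain $V$ of $\Pi\mathcal L$. The sets $\lambda+V$, for $\lambda\in\Pi\mathcal L\cap\Pi K$, are disjoint and lie in $(1+\mu)\Pi K$. Thus

$$|\Pi\mathcal L\cap\Pi K|\le\frac{(1+\mu)^j\operatorname{vol}_j(\Pi K)}{\det(\Pi\mathcal L)}\le\Big(\big(1+\tfrac1\mu\big)C_0\log^3(2\rho)\Big)^j\le\Lambda^j .$$

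The slices $\{p\in R:\Pi w(p)=\lambda\}$ cover $R^I$. Those that meet $R^I$ are pieces of rank at most $\rho-j$, so their total weight is at most $\Lambda^\rho$. Apply the induction hypothesis to each of them. □

**Proposition 1.** *Assume (2). If the product $P^r$ has a formulation of size $s$ with $k$ binary and $k'$ general integer variables, then*

$$k+k'\log\Lambda\ \ge\ rL\log\frac{H}{2ds'},\qquad\text{where } s':=s+2k'+2dr+2d+1.$$

**Proof.** Let $\theta:=2ds'/H$. We may assume $\theta<1$. We call the $r$ factors of $P^r$ *blocks*.

For each tuple of words $(a^1,\dots,a^r)$, choose a feasible solution with blocks $\gamma(a^1),\dots,\gamma(a^r)$. Add $2k'+2dr$ inequalities that bound $w$ and the $u$-part of every block, while keeping these finitely many solutions. Fixing the binary variables in all feasible ways gives a family of pieces of total weight at most $2^k\Lambda^{k'}$. From now on, we add only equations.

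We maintain prefixes $\sigma_1,\dots,\sigma_r$, initially empty, and a family of pieces with two properties.

(i) For every piece $R$, every $p\in R^I$, and every $g$, block $g$ of $p$ lies in $P_{\sigma_g}$.

(ii) For every tuple of words extending the prefixes, some $R^I$ contains a point with blocks $\gamma(a^1),\dots,\gamma(a^r)$.

We show that any prefix $\sigma_g$ of length less than $L$ can be extended by one letter while the total weight is multiplied by at most $\theta$. By Lemma 4, we may assume that all pieces are dense. Write $\varphi(p)$ for $\varphi_{\sigma_g}$ applied to block $g$ of $p$, and define the polytope

$$D_R:=\{x\in\mathbb R^d_+:\ x\le\varphi(p)\text{ for some }p\in R\}.$$

It contains $0$ and satisfies $\operatorname{xc}(D_R)\le s'-1$.

We first show that $D_R\subseteq(1+\varepsilon)P_0$. By (i) and Lemma 3(b), $\varphi(R^I)\subseteq(1+\varepsilon/2)P_0\subseteq[0,2]^d$. For $p\in R$, density gives $p'\in R$ and $p''\in R^I$ such that

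$$\varphi(p)=\varphi(p'')+\eta\big(\varphi(p)-\varphi(p')\big).$$

The $\ell_\infty$-diameter $\Delta$ of $\varphi(R)$ is finite, and this identity gives $\Delta\le2+2\eta\Delta$. Hence $\Delta\le4$ and $\varphi(p)\le\varphi(p'')+4\eta\mathbf 1$. The right-hand side lies in $(1+\varepsilon/2+4\eta d)P_0=(1+\varepsilon)P_0$. The claim follows because $P_0$ is down-closed.

We next show that there is a letter $a^*\in\mathcal A$ for which the pieces with $a^*\in D_R$ carry at most a fraction $\theta$ of the weight. Suppose not. Let $t:=\lceil H/s'\rceil-1$, so that $H/(2s')\le t<H/s'$. Sample $t$ pieces independently, with probabilities proportional to their weights. A given letter lies in none of their polytopes $D_R$ with probability at most $e^{-\theta t}\le e^{-d}$. Since $|\mathcal A|\le2^d$, some sample covers $\mathcal A$.

The convex hull $P'$ of these $t$ polytopes satisfies $P_0\subseteq P'\subseteq(1+\varepsilon)P_0$. The disjunctive formulation of Balas (1998) gives $\operatorname{xc}(P')\le\sum(\operatorname{xc}(D_R)+1)\le ts'<H$. This contradicts (2).

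Now append $a^*$ to $\sigma_g$ and keep only the pieces with $a^*\in D_R$. Impose on block $g$ the equation of the new face $P_{\sigma_g}$, and discard any polyhedron for which $R^I$ becomes empty. No rank increases. Property (i) holds by Lemma 3(a). A point required by the new property (ii) satisfies this equation, and it has $\varphi\ge a^*$ by Lemma 3(b). Its piece is therefore kept, so (ii) also holds.

After $rL$ steps, the family is nonempty by (ii), and every piece has weight at least 1. Therefore $2^k\Lambda^{k'}\theta^{rL}\ge1$. □

### 4.3. Obtaining the Product from a Binary Program

Writing every coordinate of $P^r$ in binary would lose the logarithmic factor that we are trying to gain. However, a generator of the cone needs only one nonzero block, so the blocks can share variables. We arrange this with the lines of an affine plane. The device is that of disjoint recovery sets in coding theory (see, for example, Fazeli et al. 2015).

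**Lemma 5.** *Let $L\le d$, let $q\ge dB^{2L}$ be a prime, and let $r=q^2$. There is a binary program with $n=\Theta(dq^2)$ variables and $O(n)$ constraints whose solution set $\mathcal Y$ has the following property. If $\mathcal{CH}(\mathcal Y)\subseteq S\subseteq\mathcal{CC}(\mathcal Y)$, then every formulation of $S$ yields a formulation of $P^r$ with the same size and the same integer variables.*

**Proof.** Index the blocks by the points $g\in\mathbb F_q^2$. We use three groups of binary variables.

- A selector $\delta_g$ for each point $g$.
- For each coordinate $c\in\{1,\dots,d+L\}$, a variable $\omega_{c,g}$ for each point $g$ and a variable $\omega_{c,E}$ for each of the $q^2$ non-vertical lines $E$.
- The entries $a_{j,i}$ of a word $a$, and the products $a_{j,i}a_{l,i}$.

Edge inequalities enforce $a\in\mathcal A^L$, and AND inequalities enforce the products. The vector $\gamma(a)$ is then linear in the variables. Define the linear forms

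$$\pi_{g,c}:=\sum_{E\ni g}\omega_{c,E}-\omega_{c,g},$$

and impose, for all $g$ and $c$,

$$\sum_{g'}\delta_{g'}=1,\qquad0\le\pi_{g,c}\le q\,\delta_g,\qquad\sum_{g'}\pi_{g',c}=\gamma_c(a).$$

The numbers of variables and constraints are as stated. In every solution, the selected block of $\pi$ equals $\gamma(a)$ and the other blocks vanish.

Conversely, every pair $(g,a)$ occurs in a solution. For each $c$, choose $\gamma_c(a)\le q$ non-vertical lines through $g$. Set $\omega_{c,E}=1$ for these lines, set $\omega_{c,g'}=1$ for their points $g'\ne g$, and set the remaining $\omega$-variables to zero. The lines meet only at $g$, so $\pi_{g,c}=\gamma_c(a)$ and $\pi_{g',c}=0$ for $g'\ne g$.

Now add the equations $\delta_g=1/r$ to a formulation of $S$. In any conic combination that satisfies them, the generators selecting $g$ have total coefficient $1/r$. Hence $r\pi\in P^r$. Every point of $P^r$ arises in this way from a point of $\mathcal{CH}(\mathcal Y)\subseteq S$. □

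**Completing the Proof of Theorem 2.** Take a large $d$ from Fact 1, so that (2) holds with $\varepsilon=\varepsilon_0/d$ and $H=2^{c_0d/\log d}$. Let $L:=\lceil d^{1/3}\rceil$, choose a prime $q$ between $dB^{2L}$ and $2dB^{2L}$, and apply Lemma 5. Since $B=\Theta(d)$, we have

$$r=\Theta(n/d),\qquad\log n=\Theta(L\log d),\qquad\log\log n=\Theta(\log d).$$

We may assume $k'\le n^2$, and then $\log\Lambda=O(\log\log n)$. For $s\le n^{\log n}$, we have $\log(2ds')=O(d^{2/3}\log^2d)=o(\log H)$. Proposition 1 now gives

$$k+k'\log\Lambda=\Omega\Big(\frac nd\cdot\frac{\log n}{\log d}\cdot\frac d{\log d}\Big)=\Omega\Big(\frac{n\log n}{(\log\log n)^2}\Big).\qquad\square$$

## 5. Optimality of the Quadratic Count

We now consider efficient procedures that accept every description. We say that (P1) is *solvable with $\kappa(n)$ guessed bits* if a polynomial-time algorithm, given an instance and a string $\alpha\in\{0,1\}^{\kappa(n)}$, outputs $z^*$ for at least one $\alpha$.

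This covers every polynomial-time reformulation of (P1) as a mixed-binary convex quadratic program with at most $\kappa(n)$ binary variables, provided that $z^*$ can be read from its optimal solutions. Indeed, once the binary variables are fixed, the remaining program is solved exactly in polynomial time (Kozlov et al. 1980). The reformulation may depend on $\hat z$ and $W$. By (1), $n^2$ bits suffice.

**Theorem 3.** *Suppose that (P1) is solvable with $\kappa(n)$ guessed bits.*

*(a) If $\kappa(n)=O(n^{2-\epsilon})$ for some $\epsilon>0$, then $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.*

*(b) If $\kappa(n)=o(n^2)$, then the unsatisfiable formulas of length $m$ are recognized by nondeterministic circuits of size $2^{m^{o(1)}}$.*

The conclusion of (a) would collapse the polynomial hierarchy.² We prove three lemmas and then combine them. Throughout, we assume $\kappa(n)=O(n^2)$.

### 5.1. One Projection Solves Many Search Problems

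We order vectors $x\in\{0,1\}^\ell$ by the value $\sum_j2^jx_j$.

**Lemma 6.** *Let $C_1,\dots,C_\ell$ be circuits with $\ell$ inputs each, and let $x^g$ be the largest element of $X_g:=\{0\}\cup C_g^{-1}(1)$. One can construct in polynomial time an instance of (P1) with $n=2\ell$ such that all of $x^1,\dots,x^\ell$ can be computed from $z^*$ in polynomial time.*

**Proof.** Let $\mathcal Y:=\{(e_g,x):1\le g\le\ell,\ x\in X_g\}$. The circuit encoding of section 2 gives a description of this set. Write $z=(\lambda,\zeta)$, and let

$$\hat\lambda_g=3^{-g},\qquad\hat\zeta_j=3^j,\qquad W=\operatorname{diag}(MI,I),\qquad M=\ell\,3^{2\ell+1}.$$

The point $(\hat\lambda,0)$ is feasible, and $\|\hat\zeta\|_2\le3^{\ell+1}/2$. Hence $|\lambda_g^*-3^{-g}|\le3^{-\ell}/(2\ell)$ for all $g$. It follows that

$$\lambda^*_g>\sum_{g'>g}\lambda^*_{g'}\quad\text{for all }g,\qquad\sum_g\lambda_g^*\le1.\tag{3}$$

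Thus $\zeta^*\in[0,1]^\ell$, and the residual $c:=\hat\zeta-\zeta^*$ satisfies $3^j-1\le c_j\le3^j$. Each $c_j$ is positive and exceeds $\sum_{i<j}c_i$. Therefore $x^g$ is the unique maximizer of $c^Tx$ over $X_g$.

Suppose that a representation of $z^*$ uses a generator $(e_g,x)$ with $x\ne x^g$. Moving weight from it to $(e_g,x^g)$ preserves $\lambda$ and changes the objective at the rate $-2c^T(x^g-x)<0$, a contradiction. Hence $\zeta^*=\sum_g\lambda_g^*x^g$.

By (3), we can decode this sum in the order $g=1,\dots,\ell$. We have $x^g_j=1$ exactly when $\zeta_j^*-\sum_{g'<g}\lambda_{g'}^*x_j^{g'}\ge\lambda_g^*$. □

Fix a large formula length $m$. An *$(N,\ell)$-solver* is a circuit that receives $N$ formulas of length $m$ and a string $\alpha\in\{0,1\}^\ell$, and outputs one assignment per formula. We require that, for every input tuple, some $\alpha$ yields satisfying assignments for all of its satisfiable formulas. The size of a circuit includes its inputs and outputs. There is a trivial $(1,m)$-solver.

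**Lemma 7.** *Under the assumption of Theorem 3, there is a constant $C$ such that an $(N,\ell)$-solver of size $T$ with $N<2^\ell$ yields a $(2\ell N,\kappa(4\ell))$-solver of size at most $T^C$.*

**Proof.** Divide the formulas into $2\ell$ groups of $N$. For group $g$, construct a circuit $C_g$ with $2\ell$ inputs $(\alpha,\nu)$, where the integer $\nu$ occupies the $\ell$ most significant positions. It accepts if the given solver, run with $\alpha$, satisfies exactly $\nu$ formulas of the group. The largest accepted input contains an $\alpha$ that satisfies every satisfiable formula of the group.

By Lemma 6, one instance of (P1) with $n=4\ell$ determines these inputs for all groups. The new solver builds this instance, runs the assumed algorithm with $\kappa(4\ell)$ guessed bits, decodes the output, and runs the old solver on each group. Each step has circuits of size polynomial in $T$. □

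### 5.2. Few Guessed Bits Certify Unsatisfiability

The next lemma is a variant of the results of Drucker (2013) and Drucker et al. (2016). We give a direct proof of the form that we need.

**Lemma 8.** *If there is an $(N,\ell)$-solver of size $T$ with $N\ge16\ell$ and $\ell\ge1$, then the unsatisfiable formulas of length $m$ are recognized by a nondeterministic circuit of size polynomial in $T$.*

**Proof.** By fixing surplus inputs, we may assume $N=16\ell$. Sort the formulas before running the solver, and say that $\alpha$ *solves* a formula if at least one output satisfies it. This notion does not depend on the order of the tuple.

For a given tuple, let $\nu(\alpha)$ be the number of solved positions, and let $Z:=\sum_\alpha2^{\nu(\alpha)}$. If $t$ positions are satisfiable, then $t\le\log Z\le t+\ell$. Draw $\alpha$ with probability $2^{\nu(\alpha)}/Z$, and let $p_i$ be the probability that position $i$ is not solved. The entropy of this distribution is $\log Z-\mathbb E\nu$, and it is at most $\ell$. Hence

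$$\sum_{i\text{ satisfiable}}p_i=t-\mathbb E\nu\le\ell.\tag{4}$$

Define $Z_i:=Z(1+15p_i)$. This is the sum defining $Z$, with the terms that fail at position $i$ multiplied by 16.

Let $\mathcal D_0$ and $\mathcal D_1$ be arbitrary distributions on unsatisfiable and satisfiable formulas, respectively. Let $\mathbb E_t$ denote expectation when the first $t$ formulas are drawn from $\mathcal D_1$ and the others from $\mathcal D_0$, all independently. Put $G_t:=\mathbb E_t\log Z$. Since $G_{16\ell}-G_{15\ell}\le2\ell$, some $t$ with $15\ell<t\le16\ell$ satisfies $G_t-G_{t-1}\le2$.

By (4) and symmetry, $\mathbb E_tp_t\le\ell/t\le1/15$. Under $\mathbb E_{t-1}$, we have $p_t=1$. Jensen's inequality then gives

$$\mathbb E_{t-1}\log Z_t-\mathbb E_t\log Z_t\ \ge\ (G_{t-1}+4)-(G_t+1)\ \ge\ 1.\tag{5}$$

A *context* $c$ consists of a position $t$ and formulas for all other positions. Let $F_c(f)$ be the value of $Z_t$ when the formula $f$ is placed at position $t$. The two experiments in (5) differ only at that position. Thus, for all $\mathcal D_0$ and $\mathcal D_1$, some context satisfies

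$$\mathbb E_{f\sim\mathcal D_0}\log F_c(f)-\mathbb E_{f\sim\mathcal D_1}\log F_c(f)\ge1 .$$

By the minimax theorem, there is a distribution on contexts under which $\log F_c(f_0)-\log F_c(f_1)$ has mean at least 1 for every unsatisfiable $f_0$ and every satisfiable $f_1$. We have $0\le\log F_c\le17\ell+4$, and there are at most $4^m$ pairs. By Hoeffding's inequality, there are contexts $c_1,\dots,c_J$, with $2\le J=O(m\ell^2)$, on which every pair has average difference at least $1/2$. Hence $F:=\prod_jF_{c_j}$ satisfies

$$\tau:=\min_{f_0\text{ unsatisfiable}}F(f_0)\ \ge\ 2\max_{f_1\text{ satisfiable}}F(f_1).$$

The number $F(f)$ counts the strings accepted by a circuit of size polynomial in $T$. Such a string lists, for each $j$, a guess $\alpha$ and a positive integer no larger than the term of $\alpha$ in $F_{c_j}(f)$.

The protocol of Goldwasser and Sipser (1986) is an Arthur-Merlin protocol that accepts with high probability when such a count is at least $\tau$, and with low probability when it is at most $\tau/2$. Reduce its error below $2^{-m}$ by repetition, and fix random bits that work for all $f$. Hard-wiring these bits, the contexts, and $\tau$ gives the required circuit. □

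**Completing the Proof of Theorem 3.** Circuits may ignore guessed bits, so we may assume $\kappa(n)\ge n$, and $\epsilon\le1$ in part (a). Start with the $(1,m)$-solver and apply Lemma 7 as long as $N<16\ell$. We always have $\ell\ge m$, so the condition $N<2^\ell$ holds for large $m$. Each application multiplies $N/\ell$ by

$$\frac{2\ell^2}{\kappa(4\ell)}\ \ge\ \Gamma(m):=\inf_{n\ge m}\frac{n^2}{8\kappa(n)} .$$

Hence we reach $N\ge16\ell$ after $t\le\lceil\log(16m)/\log\Gamma(m)\rceil$ applications, with a solver of size $m^{O(C^t)}$.

In part (a), $\Gamma(m)=\Omega(m^\epsilon)$, so $t=O(1)$ and the size is polynomial. In part (b), $\Gamma(m)\to\infty$, so $t=o(\log m)$ and the size is $2^{m^{o(1)}}$. Lemma 8 completes the proof in both cases. □

## 6. Conclusions

The $n$-copy model of NNLS with implicit binary points has the optimal order of binary variables among efficient general reformulations, unless unsatisfiability has subexponential nondeterministic circuits. When linear optimization is polynomial, $O(n\log n)$ binary variables suffice, although our formulation contains the ellipsoid method and is not intended for computation. Without any assumption, convexifying a binary program can require superlinearly many integer variables.

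Three questions remain. First, we do not know whether Theorem 1 is tight within its class, because the programs of Theorem 2 are not known to admit polynomial linear optimization. Second, Theorem 3 does not cover unbounded integer variables or low-accuracy solutions. Third, a factor $(\log\log n)^2$ separates Theorem 2 from Corollary 1. Our proof would give $\Omega(n\log n)$ binary variables from any graphs satisfying (2) with constant $\varepsilon$ and $H=2^{\Omega(d)}$. Exponential bounds for approximate formulations have recently been announced (arXiv:2612.35578), but we have not verified that they supply such graphs.

## Endnotes

1. Some truncation is needed when the only integer variables are binary. All nonempty polyhedra obtained by fixing them have the same recession cone. If their projections made up $\mathcal{CC}(\mathcal Y)$, this recession cone would already formulate $\mathcal{CC}(\mathcal Y)$ without integer variables.
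2. Some assumption is unavoidable, since (P1) needs no guessed bits if $\mathrm P=\mathrm{NP}$. The instances in Lemma 6 use continuous variables in the description of $\mathcal Y$, as in section 5.1 of Fattahi et al., and their targets and weights have $O(n)$ bits per entry.

## References

Balas E (1998) Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Appl. Math.* 89:3–44.

Cevallos A, Weltge S, Zenklusen R (2018) Lifting linear extension complexity bounds to the mixed-integer setting. *SODA*. arXiv:1712.02176.

Dadush D (2012) *Integer Programming, Lattice Algorithms, and Deterministic Volume Estimation*. PhD thesis, Georgia Institute of Technology.

De Loera JA, Rambau J, Santos F (2010) *Triangulations* (Springer).

Drucker A (2013) Nondeterministic direct product reductions and the success probability of SAT solvers. *FOCS*.

Drucker A, Nederlof J, Santhanam R (2016) Exponential time paradigms through the polynomial time lens. *ESA*.

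*Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence* (2026). arXiv:2612.35578.

Fattahi A, Dasu S, Ahmadi R. The weighted non-negative least-squares problem with implicitly characterized points.

Fazeli A, Vardy A, Yaakobi E (2015) Codes for distributed PIR with low storage overhead. *ISIT*.

Goldwasser S, Sipser M (1986) Private coins versus public coins in interactive proof systems. *STOC*.

Göös M, Jain R, Watson T (2018) Extension complexity of independent set polytopes. *SIAM J. Comput.* 47(1):241–269.

Grötschel M, Lovász L, Schrijver A (1988) *Geometric Algorithms and Combinatorial Optimization* (Springer).

Hildebrand R, Weismantel R, Zenklusen R (2017) Extension complexity lower bounds for mixed-integer extended formulations. *SODA*.

Jeroslow RG, Lowe JK (1984) Modelling with integer variables. *Math. Programming Stud.* 22:167–184.

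Kozlov MK, Tarasov SP, Khachiyan LG (1980) The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.* 20(5):223–228.

Paturi R, Pudlák P (2010) On the complexity of circuit satisfiability. *STOC*.

Reis V, Rothvoss T (2023) The subspace flatness conjecture and faster integer programming. *FOCS*. arXiv:2303.14605.

Schade J, Sinha M, Weltge S (2024) Lower bounds on the complexity of mixed-integer programs for stable set and knapsack. *IPCO*. arXiv:2308.16711.

Vielma JP, Nemhauser GL (2011) Modeling disjunctive constraints with a logarithmic number of binary variables and constraints. *Math. Programming* 128:49–72.

Włodarczyk M (2024) Does Subset Sum admit short proofs? arXiv:2409.03526.

Yannakakis M (1991) Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* 43(3):441–466.
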